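\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\RR{\mathbb R}
\newcommand\TT{\mathbb T}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\bN{\mathbf N}
\newcommand\bG{\mathbf G}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cN{\mathcal N}
\newcommand\cV{\mathcal V}
\newcommand\Leb{\mathrm{Leb}}
\newcommand\Ent{\mathrm{Ent}}

\title[Ergodic Mean Field Control Uniformly in the Dimension]{Neural Network Approximation of Ergodic Mean Field Control: Sharp Error Bounds Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

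\begin{document}

\begin{abstract}
Carmona and Lauri\`ere solve ergodic mean field control problems on the $d$-dimensional torus by representing the logarithm of the invariant density as a neural network. For $n$ hidden units and a minimizer of class $\cC^{K+1}$, they bound the excess cost by $O(n^{-K/(3d)})$, with a constant depending on $d$.

Under the same hypotheses we prove the bound $C\lambda_{n,d}^{-K}$, where $\lambda_{n,d}$ is explicit and $C$ depends on neither $n$ nor $d$. For $n\ge 2^d$ this is of order $d^{-K}n^{-2K/d}$. We prove a matching worst-case lower bound with no restriction on the weights. It holds for all $n$ and $d$ if the activation is a trigonometric polynomial, and for every periodic activation if $d\ge2$ and $n\le e^{d^2}$.

We then remove the hypothesis on the minimizer. For any bounded measurable interaction cost, convex or not, $(5d)^{C\epsilon^{-1}\log^C(1/\epsilon)}$ units and Monte Carlo samples give an $\epsilon$-optimal control. For the number of units, the exponent is optimal up to the logarithm. For monotone interactions we also obtain a fast rate for the estimation error.
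\end{abstract}

\maketitle

\section{Introduction}

This paper asks how many neurons are needed to solve an ergodic Mean Field Control (MFC) problem to a given accuracy, and how this number depends on the dimension of the state. Neural networks are now a common tool for mean field games and control, see e.g.~\cite{CL1,CL2,PhamWarin}, mainly because of their behavior in high dimension. We study the first algorithm of Carmona and Lauri\`ere~\cite{CL1}. It writes the invariant density in Gibbs form $e^\varphi/\int e^\varphi$, and minimizes a Monte Carlo version of the ergodic cost over networks $\varphi$ with a periodic activation function.

The main theorem of~\cite{CL1} states that, if the minimizer and the activation are of class $\cC^{K+1}$, one hidden layer of $n$ units gives an excess cost $O(n^{-K/(3d)})$. A second theorem bounds the Monte Carlo error over networks with bounded weights. The dependence of the constants on $d$ is not tracked, no lower bound is given, and the weights of the approximating networks are not controlled.

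We prove that the worst-case excess cost is governed by $\lambda_{n,d}^{-K}$, where, up to absolute constants,
\begin{equation}\label{eq:regimes}
\lambda_{n,d}\asymp
\begin{cases}
1, & n\le d,\\[2pt]
\dfrac{\log n}{\log(2+d/\log n)}, & d<n\le 2^d,\\[8pt]
d\,n^{2/d}, & n\ge 2^d.
\end{cases}
\end{equation}
In a fixed dimension, this multiplies the exponent of~\cite{CL1} by six. The middle regime shows that, at a fixed accuracy, the width is polynomial in $d$. For this last conclusion we need only bounds on the data, and no smoothness, convexity or other structure of the interaction cost.

We know of no earlier improvement of the estimates of~\cite{CL1} for this problem. The closest results concern other equations or plain function approximation. In a fixed dimension, Mhaskar~\cite{Mhaskar} obtained the classical Sobolev rates for infinitely differentiable activations. Lu, Chen, Lu, Ying and Blanchet~\cite{LuEtAl} proved the energy rate $n^{-2K/d}$ and fast statistical rates for the deep Ritz method applied to a linear elliptic equation, with constants depending on $d$. Rates with an exponent independent of $d$ are known for Schr\"odinger eigenvalue problems~\cite{LuLu,YuGuoMing} and for discounted Hamilton--Jacobi--Bellman equations~\cite{FengLu}. They require the data or the solution to lie in a spectral Barron space, and we make no such assumption. The three regimes in~\eqref{eq:regimes} come from the work of K\"uhn, Sickel and Ullrich~\cite{KSU} and K\"uhn, Mayer and Ullrich~\cite{KMU}. The latter show that $\lambda_{n,d}^{-s/2}$ is the order of the approximation numbers of the embedding $H^s(\TT^d)\subset L^2(\TT^d)$.

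This linear theory does not apply directly, because the cost weighs the error by $e^\varphi$. The usual treatment of exponential families~\cite{BarronSheu} requires a uniform bound on the approximating polynomial, and the standard bounds grow with $d$. We use instead polynomials of the form $-P^2$, which are always bounded from above. In the other direction, a network can be very negative on a small set at almost no cost, so orthogonality gives no lower bound. We therefore rule out approximation in measure. To do so we restrict to finite subgroups of the torus and use a rigidity argument in the spirit of Valiant~\cite{Valiant} and Malykhin~\cite{Malykhin}.

Section~\ref{se:ergodic} presents the control problem, an exact formula for the excess cost, and a priori estimates which do not depend on the dimension. Section~\ref{se:upper} treats the approximation error (Theorems~\ref{th:smooth} and~\ref{th:data}) and the estimation error (Theorem~\ref{th:estim}). Section~\ref{se:lower} contains the lower bounds (Theorem~\ref{th:lower}).

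\section{Ergodic Mean Field Control}\label{se:ergodic}

We equip $\TT^d=(\RR/2\pi\ZZ)^d$ with the Lebesgue measure $\Leb$ of total mass one. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, so that $\|D^jg\|_2^2=\sum_k|k|^{2j}|\hat g(k)|^2$. The spectrum of $g$ is the support of $\hat g$.

\subsection{The Ergodic Cost}
As in~\cite{CL1}, the controlled state solves
$$
dX_t=\bigl(b_0\,\phi(X_t)+\nabla\tilde b(X_t)\bigr)dt+dW_t,
$$
and the running cost is $\frac12|\phi(x)|^2+\int\tilde f(x,y)\mu(dy)$, where $\mu$ is the law of the state. Throughout, $b_0\ne0$, $\nabla\tilde b$ is Lipschitz, and $\tilde f$ is bounded and measurable. For $h\in\cC^1(\TT^d)$, the feedback $\phi=b_0^{-1}(\frac12\nabla h-\nabla\tilde b)$ has invariant density $\nu_h=e^h/\int e^h$ and long run average cost
\begin{equation}\label{eq:J}
J(h)=\kappa\int|\nabla h-2\nabla\tilde b|^2\nu_h+\iint\tilde f(x,y)\nu_h(x)\nu_h(y)\,dx\,dy,\qquad \kappa=\frac1{8b_0^2}.
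\end{equation}
This is the functional denoted by $\widetilde J$ in~\cite{CL1}. The excess cost is
$$
\cE(h)=J(h)-\inf_{\cC^1}J.
$$
By density, a minimizer over $\cC^{K+1}$ is also a minimizer over $\cC^1$. Given $B>0$ and an integer $K\ge1$, we use one of the following two assumptions.

\vskip 6pt\noindent
\textbf{Assumption (R$_K$):} $\|\tilde f\|_\infty\le B$, $\|\nabla\tilde b\|_\infty\le B$, and $J$ has a minimizer $h^\star\in\cC^{K+1}(\TT^d)$ with $\|D^jh^\star\|_\infty\le B$ for $0\le j\le K+1$.

\vskip 4pt\noindent
\textbf{Assumption (D):} $\|\tilde f\|_\infty\le B$, $\|\nabla\tilde b\|_\infty\le B$ and $\|\Delta\tilde b\|_\infty\le B$.

\vskip 6pt
Every problem covered by the main theorem of~\cite{CL1} satisfies (R$_K$) for some $B$. Assumption (D) involves only the data.

The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $b_0$, $B$, $K$ and the activation function. \emph{They never depend on $d$.}

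\subsection{Optimality and the Excess Cost}
For a minimizer $h^\star$ we set
$$
\nu^\star=\nu_{h^\star},\qquad u=\sqrt{\nu^\star},\qquad U(x)=\int\bigl(\tilde f(x,y)+\tilde f(y,x)\bigr)u(y)^2dy.
$$

\begin{proposition}\label{pr:exist}
Under (D), $J$ has a minimizer $h^\star\in\cC^1$ such that $u\in W^{2,q}$ for all $q<\infty$ and
\begin{equation}\label{eq:EL}
\Delta u=Vu\qquad\text{with}\quad\|V\|_\infty\le C.
\end{equation}
\end{proposition}

\begin{proof}
Let $V_0=\Delta\tilde b+|\nabla\tilde b|^2$. In terms of $a=\sqrt{\nu_h}$, an integration by parts turns~\eqref{eq:J} into
$$
4\kappa\int\bigl(|\nabla a|^2+V_0a^2\bigr)+\iint\tilde f(x,y)a(x)^2a(y)^2\,dx\,dy.
$$
By Rellich's theorem this functional has a minimizer $u$ on $\{a\in H^1:\|a\|_2=1\}$. Replacing $u$ by $|u|$, we may take $u\ge0$. The Euler--Lagrange equation is $\Delta u=Vu$, where $V=V_0+U/(4\kappa)-\gamma$ for a constant $\gamma$. Since $\int Vu=0$, we have $|\gamma|\le\|V_0+U/(4\kappa)\|_\infty\le C$. Elliptic regularity and Harnack's inequality~\cite[Chapters 8 and 9]{GT} give $u\in W^{2,q}$ for all $q<\infty$, and $u>0$. Take $h^\star=2\log u$.
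\end{proof}

Under (D), $h^\star$ denotes this minimizer. The next result expresses the excess cost through the relative Fisher information
$$
I(h)=\int|\nabla(h-h^\star)|^2\nu_h=4\int\bigl|\nabla(\sqrt{\nu_h}/u)\bigr|^2u^2 .
$$
It is a mean field form of the classical ground state representation. The comparison of total variation with Fisher information in its proof is also known~\cite{GLWY}.

\begin{proposition}\label{pr:excess}
For any minimizer $h^\star$ and any $h\in\cC^1$,
\begin{equation}\label{eq:identity}
\cE(h)=\kappa I(h)+\iint\tilde f(x,y)\,(\nu_h-\nu^\star)(x)\,(\nu_h-\nu^\star)(y)\,dx\,dy.
\end{equation}
Under (R$_K$),
\begin{equation}\label{eq:Ibound}
\cE(h)+\|\nu_h-\nu^\star\|_1^2+\|\sqrt{\nu_h}-u\|_2^2\le C\,I(h).
\end{equation}
Under (D), for any positive multiple $a$ of $e^{h/2}$,
\begin{equation}\label{eq:Hbound}
\cE(h)\le C\,\|a-u\|_{H^1}^2/\|a\|_2^2.
\end{equation}
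\end{proposition}

\begin{proof}
Let $g=h-h^\star$ and $z=\nabla h^\star-2\nabla\tilde b$. The derivative of $J$ at $h^\star$ in a direction $\psi\in\cC^1$ vanishes:
$$
2\kappa\int z\cdot\nabla\psi\;\nu^\star+\int(\kappa|z|^2+U)\Bigl(\psi-\int\psi\nu^\star\Bigr)\nu^\star=0.
$$
For $\psi=\nu_h/\nu^\star$ we have $\nabla\psi=\psi\nabla g$, and this becomes
$$
2\kappa\int z\cdot\nabla g\;\nu_h+\int(\kappa|z|^2+U)(\nu_h-\nu^\star)=0.
$$
Expanding the two quadratic expressions in~\eqref{eq:J} shows that $J(h)-J(h^\star)$ is the sum of this left hand side and the right hand side of~\eqref{eq:identity}. This proves~\eqref{eq:identity}.

Let $\rho=\int u\sqrt{\nu_h}\in(0,1]$. Then $1-\rho^2=\min_{s\in\RR}\|\sqrt{\nu_h}-su\|_2^2$, and
$$
\|\sqrt{\nu_h}-u\|_2^2\le2(1-\rho^2),\qquad
\|\nu_h-\nu^\star\|_1^2\le\|\sqrt{\nu_h}-u\|_2^2\,\|\sqrt{\nu_h}+u\|_2^2=4(1-\rho^2).
$$
Hence $\cE(h)\le\kappa I(h)+4B(1-\rho^2)$.

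Under (R$_K$) we have $\max\nu^\star\le e^{2B}\min\nu^\star$. The Poincar\'e inequality on $\TT^d$ has constant one. Applied to $\sqrt{\nu_h}/u$, it gives $1-\rho^2\le e^{2B}I(h)/4$, and~\eqref{eq:Ibound} follows.

Under (D), put $\zeta=a-u$. Since $\sqrt{\nu_h}=a/\|a\|_2$, we have $\|a\|_2^2(1-\rho^2)\le\|\zeta\|_2^2$. Integrating by parts and using~\eqref{eq:EL},
$$
\|a\|_2^2\,I(h)=4\int|\nabla(\zeta/u)|^2u^2=4\int\bigl(|\nabla\zeta|^2+V\zeta^2\bigr).
$$
This gives~\eqref{eq:Hbound}.
\end{proof}

\subsection{A Priori Estimates}
The constant in Harnack's inequality depends on $d$, so we use integral bounds in its place. They rest on the logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
\Ent(g^2):=\int g^2\log\frac{g^2}{\int g^2}\le2\int|\nabla g|^2 .
\end{equation}
It holds on the circle~\cite{Weissler}, and hence on $\TT^d$ by tensorization~\cite{Gross}.

\begin{proposition}\label{pr:apriori}
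Under (D), for all $q\ge2$ and $\zeta\in\cC^1$,
$$
\|u\|_q+\|1/u\|_q\le Cq^C,\qquad\|\nabla u\|_4\le C,\qquad\|\zeta\,\nabla\log u\|_2\le C\|\zeta\|_{H^1}.
$$
\end{proposition}

\begin{proof}
Let $\bar V=\|V\|_\infty$. Write $\|u\|_s=(\int u^s)^{1/s}$ for all real $s\neq0$, extended by continuity at $0$. Testing~\eqref{eq:EL} against $u^{s-1}$ gives $|s-1|\int u^{s-2}|\nabla u|^2\le\bar V\int u^s$. Following~\cite{Gross}, we apply~\eqref{eq:LSI} to $u^{s/2}$ and get
$$
\frac{d}{ds}\log\|u\|_s=\frac{\Ent(u^s)}{s^2\int u^s}\le\frac{\bar V}{2|s-1|},\qquad s\notin\{0,1\}.
$$
Integration over $[2,q]$ and over $[-q,1/2]$ yields
$$
\|u\|_q\le(q-1)^{\bar V/2},\qquad\|1/u\|_q\le(2q+2)^{\bar V/2}/\|u\|_{1/2}.
$$
By H\"older's inequality $1=\|u\|_2\le\|u\|_{1/2}^{1/7}\|u\|_4^{6/7}$, so $\|u\|_{1/2}\ge c$. This proves the first estimate.

If $Z$ is a standard Gaussian vector, then $\nabla e^{t\Delta}g(x)=(2t)^{-1/2}\EE[g(x+\sqrt{2t}Z)Z]$. The Cauchy--Schwarz inequality in each unit direction gives $|\nabla e^{t\Delta}g|^2\le(2t)^{-1}e^{t\Delta}(g^2)$. Thus $\|\nabla e^{t\Delta}g\|_4\le(2t)^{-1/2}\|g\|_4$. The second estimate follows from
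$$
u=e^{\Delta}u-\int_0^1e^{t\Delta}(Vu)\,dt .
$$

Finally, $|\nabla\log u|^2=V-\Delta\log u$. Multiplying by $\zeta^2$ and integrating by parts,
$$
\|\zeta\nabla\log u\|_2^2\le\bar V\|\zeta\|_2^2+2\|\nabla\zeta\|_2\|\zeta\nabla\log u\|_2 ,
$$
which implies the third estimate.
\end{proof}

\section{Analysis of the Machine Learning Algorithm}\label{se:upper}

As in~\cite{CL1}, the activation $\sigma:\RR\to\RR$ is $2\pi$-periodic and of class $\cC^1$, with $\hat\sigma(1)\neq0$. We denote by $\bN^\sigma_{d,n}$ the set of networks
$$
\varphi(x)=\sum_{i=1}^nw_i\,\sigma(\omega_i\cdot x+\beta_i),\qquad w_i,\beta_i\in\RR,\quad\omega_i\in\RR^d,
$$
which define functions on the torus, that is, which are $2\pi$-periodic in each variable. An output bias would not change $J$. We call $\varphi$ a \emph{lattice network of size $n$} if it has at most $n$ units and
$$
\omega_i\in\ZZ^d,\qquad|\omega_i|\le n,\qquad\sum_i|w_i|\le n.
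$$
Our upper bounds are attained by lattice networks, and our lower bounds hold on all of $\bN^\sigma_{d,n}$.

For $\lambda\ge1$ we define
$$
\Psi(\lambda)=\begin{cases}(e^{3/2}d/\lambda)^{\lambda},&\lambda\le d,\\ (e^3\lambda/d)^{d/2},&\lambda\ge d,\end{cases}
\qquad\qquad\Theta(\lambda)=\Psi(\min(\lambda,d)).
$$
The function $\Psi$ is continuous and increasing. It satisfies $\Psi(\lambda)\le(5d)^\lambda$, and $e^{3/2}d\le\Theta(\lambda)\le e^{3d/2}$. We set
$$
\lambda_{n,d}=\min\{\lambda\ge1:\Psi(\lambda)\ge n\}.
$$
Inverting $\Psi$ gives~\eqref{eq:regimes}. In particular $\lambda_{n,d}=e^{-3}d\,n^{2/d}$ for $n\ge e^{3d/2}$.

\subsection{From Trigonometric Polynomials to Networks}
Several steps below lose a power of $\Theta$. By part (i) of the next lemma, such a loss changes $\lambda$ only by a constant factor.

\begin{lemma}\label{le:count}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(i)] For $j\ge0$ and $s\ge1$, we have $\Theta(\lambda)^j\Psi(\lambda)\le\Psi(e^{3j}\lambda)$ and $\sqrt s\,\Psi(\lambda)\le\Psi(s\lambda)$.
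\item[(ii)] $\cN(\lambda):=\#\{k\in\ZZ^d:|k|^2\le\lambda\}\le\Theta(\lambda)\Psi(\lambda)$.
\item[(iii)] There is a convolution operator $\cV_\lambda$ with a real kernel of $L^1$ norm at most $\Theta(\lambda)$. Its Fourier multiplier takes values in $[0,1]$, equals $1$ for $|k|^2\le\lambda/9$, and vanishes for $|k|^2>\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quantity $\lambda(\log\Psi)'(\lambda)$ equals $\lambda(\frac12+\log(d/\lambda))$ for $\lambda\le d$, and $d/2$ for $\lambda\ge d$. In both cases it is at least $\frac13\log\Theta(\lambda)$, which is nondecreasing and at least $\frac12$. Integrate with respect to $\log\lambda$.

(ii) For $s>0$ we have $\cN(\lambda)\le e^{s\lambda}(\sum_{j\in\ZZ}e^{-sj^2})^d$. If $\lambda\le d$, take $s=\log(2d/\lambda)$. The sum is at most $1+2\lambda/d$, so $\cN(\lambda)\le(2e^2d/\lambda)^\lambda$. If $\lambda\ge d$, take $s=d/\lambda$. The sum is at most $1+\sqrt{\pi/s}\le3/\sqrt s$, so $\cN(\lambda)\le(3e)^d(\lambda/d)^{d/2}$. Both bounds are at most $\Theta(\lambda)\Psi(\lambda)$.

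(iii) Let $\mathsf B$ be the centered ball of radius $\sqrt\lambda/3$ in $\RR^d$. We use the de la Vall\'ee Poussin multiplier $\mathbf 1_{\mathsf B}*\mathbf 1_{2\mathsf B}/\mathrm{vol}(\mathsf B)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, its kernel on $\RR^d$ has $L^1$ norm at most $2^{d/2}$. The same holds for the periodized kernel, which settles the case $\lambda\ge d$. If $\lambda\le d$, the kernel on $\TT^d$ has $L^2$ norm at most $\cN(\lambda)^{1/2}\le\Theta(\lambda)$.
\end{proof}

We now convert a polynomial into a network. As in Mhaskar and Micchelli~\cite{MM}, each harmonic is built from equally spaced translates of $\sigma$. We let the number of translates depend on the frequency, so that the numerous high frequencies receive few units each.

\begin{lemma}\label{le:transfer}
Let $\sigma\in\cC^{K+1}$ and $\lambda,A\ge1$. Let $p$ be a real trigonometric polynomial with spectrum in $\{0<|k|^2\le\lambda\}$, such that $\|p\|_\infty+\|D^{K+1}p\|_2\le A$. There is a lattice network $\varphi$ of size $CA\,\Theta(\lambda)^2\Psi(\lambda)$ such that $\xi=\varphi-p$ satisfies
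\begin{equation}\label{eq:xi}
\|\xi\|_\infty\le1,\qquad\|\xi\|_{H^1}\le\lambda^{-K/2},\qquad\|\nabla\xi\|_\infty\le\|\nabla p\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one harmonic.} Let $a_j=\hat\sigma(j)/\hat\sigma(1)$ and $r_j=|j|^{K+1}|a_j|$, so that $\sum_jr_j^2\le C$. For an integer $N\ge2$, set
$$
\tau_N(t)=\frac1{N\hat\sigma(1)}\sum_{l=0}^{N-1}e^{2\pi\mathrm il/N}\sigma\Bigl(t-\frac{2\pi l}N\Bigr)=\sum_{j\equiv1\ (\mathrm{mod}\ N)}a_je^{\mathrm ijt}
$$
and $\eta(N)=\sum_{m\ne0}|1+mN|\,|a_{1+mN}|$. We claim that, for every integer $M\ge2$,
\begin{equation}\label{eq:eta}
\min_{M\le N<2M}\eta(N)\le CM^{-K-1/4}.
\end{equation}
Let $s_m=(\sum_{M\le N<2M}r_{1+mN}^2)^{1/2}$ for $m\ne0$. Then $s_m\le C$ and $\sum_ms_m^2\le CM$, so $\sum_ms_m^4\le CM$. Since $|1+mN|\ge|m|M/2$, the Cauchy--Schwarz inequality in $N$ and H\"older's inequality in $m$ give
$$
\frac1M\sum_{M\le N<2M}\eta(N)\le2^KM^{-K-1/2}\sum_{m\ne0}\frac{s_m}{|m|}\le CM^{-K-1/4}.
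$$
This proves~\eqref{eq:eta}.

\emph{Step 2: dyadic blocks.} Write $\Theta=\Theta(\lambda)$. Let $\lambda_i=4^{-i}\lambda$ for $0\le i\le i_*$, where $1\le\lambda_{i_*}<4$. Put $q_0=p$, $q_i=\cV_{\lambda_i}p$ for $1\le i\le i_*$, and $q_{i_*+1}=0$. The polynomials $p_i=q_i-q_{i+1}$ sum to $p$. The spectrum of $p_i$ lies in $\{\lambda_i/36<|k|^2\le\lambda_i\}$, and $|\hat p_i|\le|\hat p|$. Therefore
\begin{equation}\label{eq:blocks}
\|p_i\|_\infty\le2\Theta A,\qquad\|p_i\|_{H^1}\le CA\,2^{Ki}\lambda^{-K/2},\qquad\|\nabla p_i\|_\infty\le2\Theta\|\nabla p\|_\infty .
\end{equation}

\emph{Step 3: the network.} Let $\theta=(K+\frac18)/(K+\frac14)<1$ and $Y=C_0A\Theta$, with $C_0\ge1$ to be chosen. By~\eqref{eq:eta} with $M=\lceil Y2^{\theta i}\rceil$, there are integers $N_i\ge2$ with
$$
N_i\le4Y2^{\theta i},\qquad\eta(N_i)\le CY^{-1}2^{-(K+1/8)i}.
$$
Define $\varphi(x)=\mathrm{Re}\sum_i\sum_k\hat p_i(k)\,\tau_{N_i}(k\cdot x)$. Then
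$$
\xi(x)=\sum_i\ \sum_{j\equiv1\ (\mathrm{mod}\ N_i),\ j\ne1}(\mathrm{Re}\,a_j)\,p_i(jx).
$$
Every $j$ in this sum is nonzero, so $x\mapsto jx$ preserves $\Leb$. Hence $\|\xi\|\le\sum_i\eta(N_i)\|p_i\|$ for each of the three seminorms in~\eqref{eq:xi}. By~\eqref{eq:blocks}, the estimates~\eqref{eq:xi} hold when $C_0$ is large enough.

By Lemma~\ref{le:count}, $\cN(\lambda_i)\le2^{-i}\Theta\Psi(\lambda)$. As $\theta<1$, the number of units is at most $\sum_iN_i\cN(\lambda_i)\le CA\Theta^2\Psi(\lambda)$. The inner weights are integer vectors of norm at most $\sqrt\lambda\le\Psi(\lambda)$. The outer weights have $\ell^1$ norm at most $C\sum_{i,k}|\hat p_i(k)|\le CA\Theta\Psi(\lambda)$.
\end{proof}

\subsection{The Error Estimates}
We treat separately the error due to the restriction to networks and the error due to sampling.

\vskip 6pt
\noindent\textbf{Approximation Error. }
We begin under the hypotheses of~\cite{CL1}.

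\begin{theorem}\label{th:smooth}
Assume (R$_K$) and $\sigma\in\cC^{K+1}$. Then, for all $n\ge1$ and $d\ge1$,
$$
\inf_{\varphi\in\bN^\sigma_{d,n}}\cE(\varphi)\le C\,\lambda_{n,d}^{-K}.
$$
In particular, the excess cost is at most $Cd^{-K}n^{-2K/d}$ when $n\ge2^d$.
\end{theorem}

\begin{remark}
In a fixed dimension and for $\sigma=\sin$, the rate $n^{-2K/d}$ follows from~\eqref{eq:Ibound} and Jackson's theorem. The square root in the proof below is what keeps $C$ independent of $d$. The exponent $2K/d$ also exceeds the exponent $K/d$ which is printed, in place of $K/(3d)$, at the end of the proof in the arXiv version of~\cite{CL1}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $v=\sqrt{B+1-h^\star}$. Since $1\le v^2\le2B+1$, the chain rule gives $\|D^jv\|_\infty\le C$ for $j\le K+1$. No factor of $d$ appears, because the Euclidean norm of a tensor product is the product of the norms. For $\lambda\ge1$ let $P=\cV_\lambda v$. By Parseval's identity and Lemma~\ref{le:count}(iii),
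$$
\|P\|_2\le C,\qquad\|P-v\|_{H^1}\le C\lambda^{-K/2},\qquad\|D^jP\|_\infty\le C\Theta(\lambda)\quad(j\le K+1).
$$
The polynomial $p=\int P^2-P^2$ satisfies the hypotheses of Lemma~\ref{le:transfer}, with $4\lambda$ in place of $\lambda$ and $A=C\Theta(\lambda)^2$. We obtain a lattice network $\varphi=p+\xi$ of size
$$
C\,\Theta(4\lambda)^4\Psi(4\lambda)\le\Psi(C_1\lambda),
$$
where the constant $C_1\ge1$ comes from Lemma~\ref{le:count}(i).

By Jensen's inequality, $\int e^{\xi-P^2}\ge e^{-1-\|P\|_2^2}\ge c$. Hence $\nu_\varphi\le Ce^{-P^2}$, and in particular
$$
(1+P^2)\,\nu_\varphi\le C .
$$
Moreover
$$
\nabla(\varphi-h^\star)=\nabla\xi-2P\,\nabla(P-v)-2(P-v)\nabla v .
$$
It follows that $I(\varphi)\le C(\|\xi\|_{H^1}^2+\|P-v\|_{H^1}^2)\le C\lambda^{-K}$. Using~\eqref{eq:Ibound} and~\eqref{eq:xi}, we have found a lattice network of size $\Psi(C_1\lambda)$ with
\begin{equation}\label{eq:smoothnet}
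\cE(\varphi)\le C\lambda^{-K},\qquad\nu_\varphi\le C,\qquad|\nabla\varphi|\le C\Theta(\lambda)^2 .
\end{equation}
If $\lambda_{n,d}>C_1$, then $\Psi(\lambda_{n,d})=n$ and we take $\lambda=\lambda_{n,d}/C_1$. Otherwise $\varphi=0$ suffices, since $I(0)\le B^2$.
\end{proof}

The regularity of the minimizer is hard to verify uniformly in the dimension. The next theorem does not require it.

\begin{theorem}\label{th:data}
Assume (D) and $\sigma\in\cC^2$. Then, for all $n\ge1$ and $d\ge1$,
$$
\inf_{\varphi\in\bN^\sigma_{d,n}}\cE(\varphi)\le C\,\frac{\log^C(e\lambda_{n,d})}{\lambda_{n,d}} .
$$
In particular, for $0<\epsilon<1/2$, some network with at most $(5d)^{C\epsilon^{-1}\log^C(e/\epsilon)}$ units has excess cost at most $\epsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1: truncation.} Fix $\lambda\ge1$. Apply Markov's inequality and Proposition~\ref{pr:apriori} with $q=2\log(e\lambda)$. This gives $T=T(\lambda)=C\log^C(e\lambda)\ge2$ such that the set $\Omega=\{u\notin[1/T,T]\}$ has measure at most $\lambda^{-2}$. In the rest of the proof we absorb constants into powers $T^C$.

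Let $\chi$ be a smooth function equal to $1$ on $[1/T,T]$ and supported in $[1/(2T),2T]$, with $\|\chi\|_{\cC^2}\le T^C$. Set
$$
\Gamma(t)=\chi(t)\sqrt{2\log(3T/t)},\qquad v=\Gamma(u),\qquad E(s,t)=3Te^{(t-s^2)/2}.
$$
We have $\|\Gamma\|_{\cC^2}\le T^C$ and $\Delta v=\Gamma'(u)Vu+\Gamma''(u)|\nabla u|^2$. By Proposition~\ref{pr:apriori},
\begin{equation}\label{eq:v}
\|v\|_\infty+\|\nabla v\|_4+\|\Delta v\|_2\le T^C,\qquad|\nabla v|\le T^C|\nabla\log u| .
\end{equation}
Let $a_0=E(v,0)$. Since $E(\Gamma(t),0)=t$ on $[1/T,T]$, the function $a_0-u$ and its gradient vanish outside $\Omega$. Both have $L^4$ norm at most $T^C$. H\"older's inequality gives
\begin{equation}\label{eq:a0}
\|a_0-u\|_{H^1}^2\le T^C\,\Leb(\Omega)^{1/2}\le T^C/\lambda .
\end{equation}

\emph{Step 2: the network.} Let $P=\cV_\lambda v$ and $p=\int P^2-P^2$. By~\eqref{eq:v} and Lemma~\ref{le:count}(iii), we have $\|P-v\|_{H^1}^2\le T^C/\lambda$, $\|p\|_\infty\le T^C\Theta(\lambda)^2$, and
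$$
\|D^2p\|_2=\|\Delta p\|_2\le2\|P\|_\infty\|\Delta P\|_2+2\|\nabla P\|_4^2\le T^C\Theta(\lambda)^2 .
$$
Lemma~\ref{le:transfer} with $K=1$ provides a lattice network $\varphi=p+\xi$ with $\|\xi\|_\infty\le1$ and $\|\xi\|_{H^1}^2\le1/\lambda$. By Lemma~\ref{le:count}(i), its size is
$$
T^C\Theta(4\lambda)^4\Psi(4\lambda)\le\Psi(T^{C_2}\lambda)
$$
for some constant $C_2$.

\emph{Step 3: the cost.} The function $a=E(P,\xi)$ is a positive multiple of $e^{\varphi/2}$. The first and second derivatives of $E$ are bounded by $CT$ on $\RR\times[-1,1]$. Consequently
$$
|a-a_0|+|\nabla(a-a_0)|\le CT\Bigl(|\nabla(P-v)|+|\nabla\xi|+\bigl(|P-v|+|\xi|\bigr)\bigl(1+|\nabla v|\bigr)\Bigr).
$$
We bound $|\nabla v|$ by~\eqref{eq:v}, and apply the last estimate of Proposition~\ref{pr:apriori} to $\zeta=P-v$ and $\zeta=\xi$. This gives $\|a-a_0\|_{H^1}^2\le T^C/\lambda$. With~\eqref{eq:a0} we get $\|a-u\|_{H^1}^2\le T^C/\lambda$. In particular $\|a\|_2\ge1/2$ once $\lambda$ exceeds a constant, and then~\eqref{eq:Hbound} yields
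\begin{equation}\label{eq:datanet}
\cE(\varphi)\le T^C/\lambda,\qquad\nu_\varphi=a^2/\|a\|_2^2\le CT^2 .
\end{equation}
If $\lambda_{n,d}$ exceeds a large enough constant, take $\lambda=\lambda_{n,d}/T(\lambda_{n,d})^{C_2}$. The size of $\varphi$ is then at most $\Psi(\lambda_{n,d})=n$. Otherwise take $\varphi=0$, for which $\cE(0)\le4\kappa B^2+2B$. The last assertion follows from $\Psi(\lambda)\le(5d)^\lambda$.
\end{proof}

\vskip 6pt
\noindent\textbf{Estimation Error. }
Let $S=((x_l,y_l)_{l\le L},(z_q)_{q\le Q})$ be a sample of independent uniform points of $\TT^d$. The empirical cost of~\cite{CL1} can be written as
$$
\widehat J_S(\varphi)=\frac1{Z_\varphi^2}\,\frac1L\sum_{l=1}^L\ell_\varphi(x_l,y_l),\qquad Z_\varphi=\frac1Q\sum_{q=1}^Q\nu_\varphi(z_q),
$$
where
$$
\ell_\varphi(x,y)=\bigl(\kappa|\nabla\varphi(x)-2\nabla\tilde b(x)|^2+\tilde f(x,y)\bigr)\nu_\varphi(x)\nu_\varphi(y).
$$
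The unknown normalization $\int e^\varphi$ cancels in $\widehat J_S$. For $M\ge1$, let $\cF(n,M)$ be the set of lattice networks of size $n$ with $\nu_\varphi\le M$ and $|\nabla\varphi|\le M$. Following Lasry and Lions~\cite{LasryLions}, we call $\tilde f$ \emph{monotone} if $\iint\tilde f(x,y)m(x)m(y)\,dx\,dy\ge0$ for every $m\in L^1$ with $\int m=0$.

The proof of the next theorem uses the standard localization method, see~\cite{BBM,LuEtAl}. The variance bound it needs comes from~\eqref{eq:identity}.

\begin{theorem}\label{th:estim}
Assume (D) or (R$_K$), and $\sigma\in\cC^2$. Let $0<\delta<1/2$ and $L_0=\min(L,Q)$, and suppose that
$$
t:=M^8\,\frac{nd\log(3L_0)+\log(1/\delta)}{L_0}\le c .
$$
Write $\cF=\cF(n,M)$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] $\sup_{\varphi\in\cF}|\widehat J_S(\varphi)-J(\varphi)|\le C\sqrt t$.
\item[(ii)] If (R$_K$) holds and $\tilde f$ is monotone, every $\hat\varphi\in\cF$ satisfies
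$$
\cE(\hat\varphi)\le C\Bigl(\inf_\cF\cE+t+\widehat J_S(\hat\varphi)-\inf_\cF\widehat J_S\Bigr).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=t/M^8$, and note that $n\le L_0$. There are at most $(2n+1)^{nd}$ choices of inner weights. For each of them, the map $(w,\beta)\mapsto\varphi$ from $[-n,n]^n\times[0,2\pi]^n$ to $\cC^1$ is $Cn^3$-Lipschitz for the maximum norm. Thus $\cF$ contains a $(1/L_0)$-net for the $\cC^1$ norm whose cardinality has logarithm at most $Cnd\log(3L_0)$.

On $\cF$, the functions $\ell_\varphi$ and $\nu_\varphi$ are bounded by $CM^4$. They change by at most $CM^4/L_0$ when $\varphi$ is replaced by a nearest point of the net. By Bernstein's inequality and a union bound over the net, the following holds with probability at least $1-\delta$. For all $\varphi\in\cF$ and $g\in\{\ell_\varphi,\nu_\varphi\}$, the sample mean of $g$ differs from its integral by at most
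\begin{equation}\label{eq:bernstein}
C\bigl(\|g\|_2\sqrt s+M^4s\bigr).
\end{equation}
Under (R$_K$) the functions $\ell_{h^\star}$ and $\nu^\star$ are bounded by $C$, and we may also include $g=\ell_\varphi-\ell_{h^\star}$ and $g=\nu_\varphi-\nu^\star$ in this statement.

(i) By~\eqref{eq:bernstein}, the sample mean of $\ell_\varphi$ is $J(\varphi)+O(\sqrt t)$, and $|Z_\varphi-1|\le CM^{-3}\sqrt t\le1/2$. Since $|J(\varphi)|\le CM^2$, the claim follows.

(ii) By~\eqref{eq:Ibound}, $\|\nu_\varphi-\nu^\star\|_2\le C\sqrt{MI(\varphi)}$. Also
$$
|\ell_\varphi-\ell_{h^\star}|(x,y)\le CM|\nabla(\varphi-h^\star)(x)|\,\nu_\varphi(x)\nu_\varphi(y)+C|\nu_\varphi(x)\nu_\varphi(y)-\nu^\star(x)\nu^\star(y)|,
$$
so $\|\ell_\varphi-\ell_{h^\star}\|_2\le CM^2\sqrt{I(\varphi)}$. Monotonicity and~\eqref{eq:identity} give $\kappa I(\varphi)\le\cE(\varphi)$. For both differences, \eqref{eq:bernstein} is therefore at most $C(\sqrt{t\cE(\varphi)}+t)$. Denoting sample means by a bar, we obtain
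\begin{align*}
\widehat J_S(\varphi)-\widehat J_S(h^\star)
&=Z_\varphi^{-2}\,\overline{(\ell_\varphi-\ell_{h^\star})}+\overline{\ell_{h^\star}}\,\bigl(Z_\varphi^{-2}-Z_{h^\star}^{-2}\bigr)\\
&=Z_\varphi^{-2}\,\cE(\varphi)+O\bigl(\sqrt{t\cE(\varphi)}+t\bigr).
\end{align*}
Here we used $Z_\varphi\in[\frac12,\frac32]$, $Z_{h^\star}\ge e^{-2B}$ and $\int(\nu_\varphi-\nu^\star)=0$. By Young's inequality, every $\varphi\in\cF$ satisfies
$$
\tfrac18\cE(\varphi)-Ct\le\widehat J_S(\varphi)-\widehat J_S(h^\star)\le5\cE(\varphi)+Ct .
$$
Apply the left inequality to $\hat\varphi$, and take the infimum over $\cF$ in the right one.
\end{proof}

The networks of Theorems~\ref{th:smooth} and~\ref{th:data} belong to classes $\cF(n,M)$, so the two kinds of estimates can be combined.

\begin{corollary}\label{co:total}
Let $0<\epsilon,\delta<1/2$, and let $\hat\varphi$ minimize $\widehat J_S$ over $\cF(n,M)$ to within $\epsilon$. For suitable constants $C$ and $C'$, we have $\cE(\hat\varphi)\le C\epsilon$ with probability at least $1-\delta$ in each of the following cases.
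\begin{enumerate}
\item[(a)] Assumption (D) holds, $\sigma\in\cC^2$, and
$$
n=\bigl\lceil(5d)^{C\epsilon^{-1}\log^C(e/\epsilon)}\bigr\rceil,\qquad M=n^3,\qquad L_0\ge n^{C'}\log(1/\delta).
$$
\item[(b)] Assumption (R$_K$) holds, $\sigma\in\cC^{K+1}$, $\tilde f$ is monotone, and
$$
n=\lceil\Psi(C\epsilon^{-1/K})\rceil,\qquad M=C\Theta(\epsilon^{-1/K})^2,\qquad L_0\ge\frac{\Psi(C'\epsilon^{-1/K})}{\epsilon}\log\frac1{\epsilon\delta}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A lattice network of size $n$ satisfies $|\nabla\varphi|\le\|\sigma'\|_\infty n^2\le n^3$. By~\eqref{eq:datanet}, the class $\cF(n,n^3)$ contains a network with $\cE\le\epsilon$. Since $n\ge\max(5d,1/\epsilon)$, we have $t\le c\epsilon^2$ for $C'$ large. Apply Theorem~\ref{th:estim}(i).

(b) By~\eqref{eq:smoothnet} with $\lambda=\epsilon^{-1/K}$, we have $\inf_\cF\cE\le C\epsilon$. Let $\Theta=\Theta(\lambda)\ge4d$, and note that $\log n\le Cd\log(1/\epsilon)$. If $L_0=\Theta^jn\epsilon^{-1}\log(1/(\epsilon\delta))$ with $j\ge1$, then $\log(3L_0)\le Cj\Theta\log(1/(\epsilon\delta))$, and so $t\le Cj\Theta^{18-j}\epsilon$. This is at most $c\epsilon$ for a large constant $j$, and $t$ decreases as $L_0$ grows. By Lemma~\ref{le:count}(i), $\Theta^jn\le\Psi(C'\lambda)$ for some $C'$. Apply Theorem~\ref{th:estim}(ii).
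\end{proof}

\begin{remark}
For fixed $d$ and $\delta$, part (b) gives a total error of order $(\log L_0/L_0)^{2K/(2K+d)}$. This is faster than $L_0^{-1/2}$ when $2K>d$. The same exponent was obtained in~\cite{LuEtAl} for the deep Ritz method in a linear problem. We do not claim that it is minimax optimal.
\end{remark}

\section{Lower Bounds}\label{se:lower}

We now show that Theorems~\ref{th:smooth} and~\ref{th:data} are sharp in the worst case, the latter up to its logarithm. The examples have $\tilde b=0$ and
\begin{equation}\label{eq:instance}
\tilde f(x,y)=\kappa\bigl(2\Delta h^\star(x)+|\nabla h^\star(x)|^2\bigr)
\end{equation}
for a smooth function $h^\star$, which depends on $n$ and $d$. An integration by parts gives $J(h)=\kappa I(h)$. Hence $h^\star$ is a minimizer and $\cE=\kappa I$.

\begin{theorem}\label{th:lower}
Fix $b_0$, $B$ and $K$, and let $n\ge1$.
\begin{enumerate}
\item[(i)] Let $\sigma$ be a trigonometric polynomial and $d\ge1$. There is a problem satisfying both (D) and (R$_K$) for which
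$$
\inf_{\varphi\in\bN^\sigma_{d,n}}\cE(\varphi)\ge c\,\lambda_{n,d}^{-K}.
$$
\item[(ii)] Let $d\ge2$. There is a problem satisfying both (D) and (R$_K$) for which, for every $2\pi$-periodic $\sigma\in\cC^1$ and with $c$ independent of $\sigma$,
$$
\inf_{\varphi\in\bN^\sigma_{d,n}}\cE(\varphi)\ge c\,\lambda_{n,d}^{-K}\;n^{-\frac{2K}{d(d-1)}} .
$$
The last factor is at least $e^{-4K}$ when $n\le e^{d^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\epsilon$ be small and $d\ge\epsilon^{-2/K}$. By (ii), accuracy $\epsilon$ requires at least $d^{\,c\epsilon^{-1/K}}$ units in the worst case, whatever the activation. With $K=1$, this shows that the exponent of $d$ in Theorem~\ref{th:data} is optimal up to the logarithm. For fixed $d$, the bound in (ii) is of order $n^{-2K/(d-1)}$. The dimension $d-1$ also appears in Maiorov's lower bound for ridge approximation in $L^2$~\cite{Maiorov}.
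\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $\lambda=\lambda_{n,d}$, so that $n\le\Psi(\lambda)$. Set $\bar\lambda=\lambda$ in case (i), and $\bar\lambda=\lambda\,n^{2/(d(d-1))}$ in case (ii). We must prove the lower bound $c\bar\lambda^{-K}$.

Let $\varphi\in\bN^\sigma_{d,n}$. The Fourier series of $\sigma$ converges absolutely. Computing $\hat\varphi(k)$ as a limit of averages over large cubes shows that the spectrum of $\varphi$ lies in the union of the $n$ cyclic groups $\ZZ\omega_i\cap\ZZ^d$. If $\sigma$ is a trigonometric polynomial of degree $s$, this spectrum has at most $2sn$ nonzero points.

\emph{Step 1: a finite subgroup.} We construct integers $q\ge2$ and $m\ge1$, and a homomorphism $\Pi:\ZZ^d\to(\ZZ/q\ZZ)^m$, with the following properties, where $N=q^m$.
\begin{enumerate}
\item[(a)] Each element of $(\ZZ/q\ZZ)^m$ has a preimage $k$ with $|k|^2\le C\bar\lambda$.
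\item[(b)] For every $\varphi\in\bN^\sigma_{d,n}$, the image under $\Pi$ of the spectrum of $\partial_1\varphi$ has at most $N/4$ elements.
\end{enumerate}
A cyclic subgroup of $(\ZZ/q\ZZ)^m$ has at most $q$ elements. So (b) holds for every $\sigma$ as soon as $q^{m-1}\ge4n$.

Suppose first that $\lambda\le d/200$. Take $m=\lceil5\lambda\rceil$ and $q=\lfloor d/m\rfloor+1$, and choose $m$ disjoint blocks of $q-1$ coordinates. Let $\Pi$ send the $j$-th basis vector of the $i$-th block to $je_i$, and the remaining basis vectors to $0$. Each element has a preimage with $|k|^2\le m\le6\lambda$, which is (a). Moreover $q\ge d/(6\lambda)\ge(e^{3/2}d/\lambda)^{1/2}$ and $m-1\ge4\lambda$. Hence $q^{m-1}\ge\Psi(\lambda)^2\ge4n$, which gives (b).

Suppose next that $\lambda>d/200$. Then $n\le\Psi(200\lambda)$ gives $d\,n^{2/d}\le200e^3\lambda$. Take $m=d$, and let $\Pi$ be reduction modulo $q$. Choose $q=\lceil(8sn)^{1/d}\rceil$ in case (i), and $q=\lceil(4n)^{1/(d-1)}\rceil$ in case (ii). Then (b) holds, and (a) follows from $dq^2\le C\bar\lambda$.

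Let $H$ be the set of $x\in\TT^d$ such that $e^{\mathrm ik\cdot x}=1$ for all $k\in\ker\Pi$. It is a subgroup of order $N$. Two frequencies define the same character of $H$ exactly when they have the same image under $\Pi$. By (a), we can choose representatives of $\ZZ^d/\ker\Pi$ of norm at most $\rho$, where $\rho\ge1$ is an integer with $\rho^2\le C\bar\lambda$. Translating them by $2\rho e_1$ gives a complete set $\Lambda$ of representatives with
$$
k_1\ge\rho\quad\text{and}\quad|k|\le R:=3\rho\qquad\text{for all }k\in\Lambda .
$$

\emph{Step 2: a polynomial which is hard to approximate in measure.} Let $\eta=10^{-4}$. Call $y\in\RR^H$ \emph{compressible} if some real function, spanned by at most $N/4$ characters of $H$, is within $\eta$ of $y$ at all but at most $N/4$ points. Such a vector is at Euclidean distance at most $\eta\sqrt N$ from a subspace of dimension at most $N/2$. This subspace is determined by the set of characters and the set of exceptional points, so there are at most $4^N$ possibilities.

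The squared distance $Y$ from a standard Gaussian vector to one such subspace is a chi-square variable with at least $N/2$ degrees of freedom. Thus
$$
\PP(Y\le\eta^2N)\le e^N\,\EE e^{-Y/\eta^2}\le e^N(1+2\eta^{-2})^{-N/4}\le(e\sqrt\eta)^N .
$$
A standard Gaussian vector is therefore compressible with probability at most $(4e\sqrt\eta)^N\le1/8$.

With independent standard Gaussian variables $\gamma_k$ and $\gamma'_k$, define
\begin{align*}
G(x)&=\frac1{\sqrt N}\sum_{k\in\Lambda}\frac\rho{k_1}\bigl(\gamma_k\sin(k\cdot x)-\gamma_k'\cos(k\cdot x)\bigr),\\
X(x)&=\rho^{-1}\partial_1G(x)=\frac1{\sqrt N}\sum_{k\in\Lambda}\bigl(\gamma_k\cos(k\cdot x)+\gamma_k'\sin(k\cdot x)\bigr).
\end{align*}
The covariance of $X(x)$ and $X(x')$ is $N^{-1}\sum_{k\in\Lambda}\cos(k\cdot(x-x'))$. By orthogonality of characters, $X(x+\cdot)|_H$ is a standard Gaussian vector for every $x$. So the set of points $x$ for which it is compressible has expected measure at most $1/8$. Also $\EE\|G\|_2^2\le1$. By Markov's inequality, we can fix a realization for which this set has measure at most $1/2$ and $\|G\|_2^2\le2$.

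Let $\varphi\in\bN^\sigma_{d,n}$. The Fej\'er means of $\partial_1\varphi$ converge uniformly. By (b), each function $\partial_1\varphi(x+\cdot)|_H$ is therefore spanned by at most $N/4$ characters. Whenever $X(x+\cdot)|_H$ is not compressible, we have $|X-\partial_1\varphi|>\eta$ on more than a quarter of $x+H$. Averaging over $x$,
\begin{equation}\label{eq:measure}
\Leb\{|X-\partial_1\varphi|>\eta\}\ge1/8\qquad\text{for all }\varphi\in\bN^\sigma_{d,n}.
\end{equation}

\emph{Step 3: uniform bounds on the derivatives.} We modify $G$ on a small set. Consider
$$
\bG=\bigl((2R)^{-j-2l}D^j\Delta^lG\bigr)_{j,l\ge0},\qquad\Xi=|\bG|^2 .
$$
The spectrum of $G$ lies in the ball of radius $R$. Hence $\bG$ is a trigonometric polynomial with values in the Hilbert space $\bigoplus_{j,l}(\RR^d)^{\otimes j}$, and
$$
\int\Xi\le\|G\|_2^2\sum_{j,l\ge0}4^{-j}16^{-l}<3 .
$$
Differentiation shifts the indices $j$ and $l$. So we have the pointwise bounds $|D^i\bG|\le(2R)^i|\bG|$ and $|\Delta\bG|\le4R^2|\bG|$. By Leibniz's rule,
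$$
|D^i\Xi|\le(4R)^i\,\Xi,\qquad|\Delta\Xi|\le16R^2\,\Xi .
$$
By definition of $\Xi$, we also have $|D^iG|\le(2R)^i\sqrt\Xi$ and $|\Delta G|\le4R^2\sqrt\Xi$.

Fix a smooth function $\chi$ equal to $1$ on $[0,100]$ and to $0$ on $[200,\infty)$, and let
$$
h^\star=c_0R^{-K-1}\,G\,\chi(\Xi).
$$
On the support of $h^\star$ we have $\Xi\le200$. The product and chain rules then give $|D^ih^\star|\le Cc_0R^{i-K-1}$ for $i\le K+1$, and $|\Delta h^\star|\le Cc_0R^{1-K}$. For a small enough constant $c_0>0$, the problem~\eqref{eq:instance} satisfies (D) and (R$_K$).

\emph{Step 4: the cost.} The open set $\{\Xi<100\}$ has measure at least $0.97$, and on it $\partial_1h^\star=\frac{c_0}3R^{-K}X$. The class $\bN^\sigma_{d,n}$ is stable under multiplication by scalars. By~\eqref{eq:measure}, for each $\varphi$ in this class there is a set $F$ with $\Leb(F)\ge1/16$ on which
$$
|\nabla(\varphi-h^\star)|\ge\tfrac13\eta c_0R^{-K}.
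$$
Thus $I(\varphi)\ge cR^{-2K}\int_F\nu_\varphi$. By~\eqref{eq:Ibound},
$$
\int_F\nu_\varphi\ge\frac{e^{-2B}}{16}-C\sqrt{I(\varphi)} .
$$
Either $I(\varphi)\ge c$, or this integral is at least $e^{-2B}/32$. In both cases $\cE(\varphi)=\kappa I(\varphi)\ge cR^{-2K}\ge c\bar\lambda^{-K}$.
\end{proof}

\begin{remark}\label{re:osc}
For fixed $d\ge2$, the networks of Theorem~\ref{th:smooth} are bounded uniformly in $n$. Among such networks, the exponent $2K/d$ is optimal for every activation. To see this, let $q$ be the least power of two with $q^d\ge8n$. Let $P_q(t)=\sum_{j=1}^q\pm e^{\mathrm ijt}$ be a Rudin--Shapiro polynomial, so that $|P_q|\le\sqrt{2q}$~\cite{Rudin}. In~\eqref{eq:instance} take
$$
h^\star=c_d\,q^{-K-1-d/2}\,\mathrm{Re}\prod_{i=1}^dP_q(x_i).
$$
By Bernstein's inequality for trigonometric polynomials, (R$_K$) holds when $c_d>0$ is small enough, depending on $d$.

The sum of $p^{-2}$ over the primes is less than $1/2$. So at least $q^d/4$ points $k\in\{1,\dots,q\}^d$ have coprime entries and satisfy $k_1>q/4$. A cyclic subgroup of $\ZZ^d$ contains at most one of them. The spectrum of $\varphi\in\bN^\sigma_{d,n}$ therefore misses at least $q^d/8$ of them. Parseval's identity gives $\cE(\varphi)\ge c_d'\,e^{-2\|\varphi\|_\infty}n^{-2K/d}$, with $c_d'>0$ independent of $n$ and $\sigma$.
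\end{remark}

\section{Conclusion}

We determined the worst-case approximation error of the algorithm of~\cite{CL1} jointly in the width and the dimension. For a minimizer of class $\cC^{K+1}$, the best bound valid for all admissible activations has order $\lambda_{n,d}^{-K}$. For bounded data, the width and the number of samples needed for a fixed accuracy are polynomial in the dimension. The degree of the polynomial bounding the width must grow as the accuracy improves.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{th:data} is necessary. For a general activation in a fixed dimension, and without the bound used in Remark~\ref{re:osc}, we only know that the optimal exponent lies between $2K/d$ and $2K/(d-1)$. Finally, as in~\cite{CL1}, our estimates concern approximate minimizers of the empirical cost, and they do not show that stochastic gradient descent finds one.

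\small
\begin{thebibliography}{99}

\bibitem{BarronSheu}
A.~R. Barron and C.-H. Sheu.
\newblock Approximation of density functions by sequences of exponential families.
\newblock {\em Ann. Statist.}, 19(3):1347--1369, 1991.

\bibitem{BBM}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
\newblock Local {R}ademacher complexities.
\newblock {\em Ann. Statist.}, 33(4):1497--1537, 2005.

\bibitem{CL1}
R.~Carmona and M.~Lauri\`ere.
\newblock Convergence analysis of machine learning algorithms for the numerical solution of mean field control and games {I}: the ergodic case.
\newblock {\em SIAM J. Numer. Anal.}, 59(3):1455--1485, 2021. arXiv:1907.05980.

\bibitem{CL2}
R.~Carmona and M.~Lauri\`ere.
\newblock Convergence analysis of machine learning algorithms for the numerical solution of mean field control and games {II}: the finite horizon case.
\newblock {\em Ann. Appl. Probab.}, 32(6):4065--4105, 2022.

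\bibitem{FengLu}
Y.~Feng and J.~Lu.
\newblock Solution theory of {H}amilton--{J}acobi--{B}ellman equations in spectral {B}arron spaces.
\newblock arXiv:2503.18656, 2025.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\newblock {\em Elliptic Partial Differential Equations of Second Order}.
\newblock Springer, second edition, 1983.

\bibitem{Gross}
L.~Gross.
\newblock Logarithmic {S}obolev inequalities.
\newblock {\em Amer. J. Math.}, 97(4):1061--1083, 1975.

\bibitem{GLWY}
A.~Guillin, C.~L\'eonard, L.~Wu, and N.~Yao.
\newblock Transportation-information inequalities for {M}arkov processes.
\newblock {\em Probab. Theory Related Fields}, 144:669--695, 2009.

\bibitem{KMU}
T.~K\"uhn, S.~Mayer, and T.~Ullrich.
\newblock Counting via entropy: new preasymptotics for the approximation numbers of {S}obolev embeddings.
\newblock {\em SIAM J. Numer. Anal.}, 54(6):3625--3647, 2016.

\bibitem{KSU}
T.~K\"uhn, W.~Sickel, and T.~Ullrich.
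\newblock Approximation numbers of {S}obolev embeddings: sharp constants and tractability.
\newblock {\em J. Complexity}, 30(2):95--116, 2014.

\bibitem{LasryLions}
J.-M. Lasry and P.-L. Lions.
\newblock Mean field games.
\newblock {\em Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem{LuLu}
J.~Lu and Y.~Lu.
\newblock A priori generalization error analysis of two-layer neural networks for solving high dimensional {S}chr\"odinger eigenvalue problems.
\newblock {\em Comm. Amer. Math. Soc.}, 2:1--21, 2022.

\bibitem{LuEtAl}
Y.~Lu, H.~Chen, J.~Lu, L.~Ying, and J.~Blanchet.
\newblock Machine learning for elliptic {PDE}s: fast rate generalization bound, neural scaling law and minimax optimality.
\newblock arXiv:2110.06897, 2021.

\bibitem{Maiorov}
V.~E. Maiorov.
\newblock On best approximation by ridge functions.
\newblock {\em J. Approx. Theory}, 99(1):68--94, 1999.

\bibitem{Malykhin}
Yu.~V. Malykhin.
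\newblock Widths and rigidity.
\newblock {\em Sb. Math.}, 215(4):543--571, 2024.

\bibitem{Mhaskar}
H.~N. Mhaskar.
\newblock Neural networks for optimal approximation of smooth and analytic functions.
\newblock {\em Neural Comput.}, 8(1):164--177, 1996.

\bibitem{MM}
H.~N. Mhaskar and C.~A. Micchelli.
\newblock Degree of approximation by neural and translation networks with a single hidden layer.
\newblock {\em Adv. in Appl. Math.}, 16:151--183, 1995.

\bibitem{PhamWarin}
H.~Pham and X.~Warin.
\newblock Mean-field neural networks-based algorithms for {M}c{K}ean--{V}lasov control problems.
\newblock {\em J. Mach. Learn.}, 3:176--214, 2024.

\bibitem{Rudin}
W.~Rudin.
\newblock Some theorems on {F}ourier coefficients.
\newblock {\em Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{Valiant}
L.~G. Valiant.
\newblock Graph-theoretic arguments in low-level complexity.
\newblock In {\em Mathematical Foundations of Computer Science 1977}, pages 162--176. Springer, 1977.

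\bibitem{Weissler}
F.~B. Weissler.
\newblock Logarithmic {S}obolev inequalities and hypercontractive estimates on the circle.
\newblock {\em J. Funct. Anal.}, 37(2):218--234, 1980.

\bibitem{YuGuoMing}
H.~Yu, Y.~Guo, and P.~Ming.
\newblock Generalization error estimates of machine learning methods for solving high dimensional {S}chr\"odinger eigenvalue problems.
\newblock arXiv:2408.13511, 2024.

\end{thebibliography}

\end{document}
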